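\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, enumitem, booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Risk}{\mathcal{R}}

\title{A Bias Term Delays Benign Overfitting in Linear Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The benign overfitting guarantees of \citet{Kondo2025} for linear classifiers with a bias term describe the limit of infinitely long training. We ask whether the intercept changes \emph{when} overfitting becomes benign. We study logistic regression, trained from zero by minibatch SGD with reshuffling, on a balanced high-dimensional mixture with label noise. Without an intercept, overfitting is benign from the first epoch. With one, the classifier can interpolate after one epoch and then assign almost all test points to a single class for polynomially many epochs, before its test error falls to the noise rate. We determine the limiting learning curve exactly. The plateau lasts an explicit constant times $Q/\log^2Q$ epochs, where $Q=\Tr(\Sigma)/(n^2\|\bmu\|^4)$, and no stable constant step size or batch size reduces this order. There is no plateau when $\Tr(\Sigma)\gg n$. A single parameter therefore produces grokking, without weight decay, large initialization or distribution shift.
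\end{abstract}

\section{Introduction}

A model overfits benignly if it fits noisy training data exactly and still predicts almost optimally \citep{Bartlett2020}. For linear classification of mixtures $\bx=y\bmu+\bz$, this has been proved for the maximum margin classifier under sub-Gaussian noise \citep{Chatterji2021, Cao2021} and under weak moment conditions \citep{Hashimoto2025}. That classifier is studied because gradient descent and SGD on the logistic loss converge to it in direction when the step size is small \citep{Soudry2018, Nacson2019}.

\citet{Kondo2025} added an intercept to this theory by appending the constant $1$ to every feature vector. The guarantees of \citet{Hashimoto2025} survive when the trace of the noise covariance $\Sigma$ is large enough, with an extra requirement of order at least $n^{3/2}$ for small signals. These theorems concern the limiting direction only. The appended coordinate is also special during training: every example updates it, whereas each noise vector $\bz_i$ is used essentially by one example alone. This suggests a different question. \emph{Does a bias term change how long one must train before overfitting becomes benign?}

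We show that it does, by a polynomial factor, and we find the exact law. Suppose that
\[
Q=\frac{\Tr(\Sigma)}{n^2\|\bmu\|^4}
\]
is large and that SGD uses a step size of order $1/\Tr(\Sigma)$. Under the assumptions of Section~\ref{sec:setup}, the training error is zero from the first epoch, with or without an intercept. Without it, the test error is already the label noise rate $\eta$, up to $o(1)$. With it, the expected test error after $xT^*$ epochs converges to
\[
\eta+(1-2\eta)\,\Phi(-\sqrt{x}),
\]
where $T^*$ is an explicit multiple of $Q/\log^2Q$ and $\Phi$ is the standard normal distribution function. The curve starts at $1/2$ and ends at $\eta$, and $T^*$ can be nearly as large as $n$.

Generalization long after interpolation is called grokking \citep{Power2022}. It has been derived from weight decay acting on a large or random initialization \citep{Lyu2024, Xu2026}, from feature learning on XOR data \citep{Xu2024}, and from proximity to the separability threshold \citep{Beck2024}; see also \citet{Gning2026}. The closest work is that of \citet{Vedantam2026}, who identified a learnable bias as a source of delayed generalization. They study full-batch descent on the exponential loss. Their delay comes from an imbalance between the support vectors of the two classes, and their lower bound on it is for a test distribution concentrated near the margin. Here the classes are balanced, the training and test distributions agree, and labels may be noisy. We cover every batch size and obtain matching upper and lower bounds, including the constant.

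Two other lines of work are related. The intercept of the fully trained support vector machine can send every test point to one class when high-dimensional classes differ in size or spread \citep{Hall2005, Nakayama2017}. That is a property of the optimum, whereas the failure found here disappears with further training. For least squares, \citet{Zou2022} showed that multi-pass SGD incurs a fluctuation error relative to gradient descent. Our proof uses two familiar ideas: controlling the losses of nearly orthogonal examples along the trajectory \citep{Chatterji2021, Frei2022}, and approximating SGD by a linear autoregression \citep{Mandt2017}.

We make three contributions.
\begin{enumerate}
\item We characterize the test error with an intercept at every polynomially bounded epoch, for all batch sizes and all constant step sizes in the stable range. None of these choices generalizes in $o(Q/\log^2Q)$ epochs (Theorem~\ref{thm:all}).
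\item We compute the limiting learning curve and show that this lower bound is attained (Theorem~\ref{thm:curve}).
\item We show that the same data produce no delay if the intercept is removed or if $\Tr(\Sigma)\gg n$ (Theorem~\ref{thm:nodelay}).
\end{enumerate}

\section{Preliminaries and Problem Setup}
\label{sec:setup}

All limits are taken as $n\to\infty$. The dimension $p$, the parameters $\bmu$ and $\Sigma$, and the tuning parameters may depend on $n$.

\subsection{Model (EM)}

We use Model (EM) of \citet{Hashimoto2025} with a bounded radial variable. The data are $n$ independent copies $(\bx_i,y_{N,i})$ of $(\bx,y_N)$, where
\[
\bx=y\bmu+\bz,\qquad \bz=g\Sigma^{1/2}\bxi,\qquad y_N=sy .
\]
The variables $y,s,g,\bxi$ are independent and satisfy the following conditions.
\begin{enumerate}
\item $y$ is a uniform sign, and $s$ is a sign with $\Prob(s=-1)=\eta$ for a fixed $\eta\in[0,1/2)$.
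\item $g$ has a fixed law on an interval $[g_-,g_+]\subset(0,\infty)$, and $\E g^2=1$.
\item $\bxi\in\mathbb{R}^p$ has independent entries with mean $0$, variance $1$ and $\E|\xi_j|^r\le K$, for fixed $r\in(2,4]$ and $K$.
\end{enumerate}

\subsection{Training the Inhomogeneous Model}

Let the batch size $B$ divide $n$. In each epoch we draw a fresh uniform permutation of the examples and cut it into consecutive batches of size $B$. Write $I_t$ for the batch used at step $t$, and let $\phi(q)=1/(1+e^q)$. Starting from $(\bw_0,b_0)=(\boldsymbol{0},0)$, SGD on the logistic loss is
\begin{equation}\label{eq:sgd}
(\bw_t,b_t)=(\bw_{t-1},b_{t-1})+\beta\sum_{i\in I_t}\phi\big(y_{N,i}(\ip{\bw_{t-1}}{\bx_i}+b_{t-1})\big)\,y_{N,i}\,(\bx_i,1).
\end{equation}
Thus $\beta>0$ is the step size per example, and $B=n$ is gradient descent. The \emph{homogeneous} algorithm is the same, except that $b_t$ is held at $0$.

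Epoch $T$ ends at step $t_T=Tn/B$. We fix any $D\ge2$ and consider epochs $1\le T\le n^D$. The test error after $T$ epochs is
\[
\Risk_T=\Prob_{(\bx,y_N)}\big(y_N(\ip{\bw_{t_T}}{\bx}+b_{t_T})\le0\big).
\]
We say that epoch $T$ \emph{interpolates} if $y_{N,i}(\ip{\bw_{t_T}}{\bx_i}+b_{t_T})>0$ for every $i$.

\subsection{Notations and Key Events}

Put
\[
\tau=\Tr(\Sigma),\qquad L=\log n,\qquad m=\frac{n\|\bmu\|^2}{\tau},\qquad \lambda=\beta\tau,\qquad Q=\frac1{\tau m^2}.
\]
The symbols $c,C$ denote positive constants that depend only on $\eta,D,r,K$ and the law of $g$. We write $a\asymp b$ if $ca\le b\le Ca$, and $a\ll b$ if $a/b\to0$. Near-orthogonality is expressed by three events:
\begin{align*}
G_1&:=\Big\{\max_i\big|\|\bz_i\|^2/(g_i^2\tau)-1\big|\le 1/L\Big\}, &&\text{(Noise norms)}\\
G_2&:=\Big\{\max_i\textstyle\sum_{j\ne i}\ip{\bz_i}{\bz_j}^2\le \tau^2/(nL^2)\Big\}, &&\text{(Noise against noise)}\\
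G_3&:=\Big\{\max_i|\ip{\bz_i}{\bmu}|\le\|\bmu\|^2/L\Big\}. &&\text{(Noise against signal)}
\end{align*}
We make the following assumptions throughout.
\begin{enumerate}[label=(A\arabic*)]
\item $\Prob(G_1\cap G_2\cap G_3)\to1$ and $\delta_n:=\|\Sigma\|\tau/(n\|\bmu\|^4)\to0$.
\item $L^2/\sqrt n\le m\le L^{-2}$.
\item $\beta\le\min\{2/(g_+^2\tau),\ 4/B,\ L^{-3}\}$.
\end{enumerate}

Lemma~\ref{lem:events} gives explicit conditions for the first part of (A1). Up to a constant, $\delta_n$ is the leading term in the small-signal error bound of \citet{Hashimoto2025}. The upper bound in (A2) places us in that regime. The lower bound makes the signal larger than the chance imbalance $n^{-1/2}$ between the classes. Neither (A1) nor (A2) changes when all features are multiplied by a constant.

We call step sizes satisfying (A3) \emph{stable}. The first two bounds are, up to constants, the usual requirement that $\beta$ be at most the inverse smoothness of a batch loss. The third is redundant when $\tau\ge2L^3$.

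Finally, define
\begin{gather*}
\ell_T=\log(1+\lambda T),\qquad h_T=\frac{\beta}{1+\lambda T},\qquad W_T=\min\{1,\beta nT\},\\
m_T=m\,\ell_T,\qquad \sigma_T=W_T\sqrt{h_T+1/n}.
\end{gather*}
After $T$ epochs, $\ell_T$ will be the order of the margin that an example gains from its own noise vector, and $h_T$ the order of one example's update to the intercept. The signal $\ip{\bw}{\bmu}$ will have order $m_T$, and the leading fluctuation of the intercept will have order $\sigma_T$.

\section{Main Results}

\subsection{Cases without Delay}

We first record the baseline. Its homogeneous case is in the spirit of earlier trajectory analyses \citep{Chatterji2021, Frei2022}.

\begin{theorem}[No Intercept or Large Trace]\label{thm:nodelay}
Assume (A1)--(A3). Consider either the homogeneous algorithm, or \eqref{eq:sgd} with $\Tr(\Sigma)\gg n$. Then every epoch interpolates with probability tending to one, and
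\[
\max_{1\le T\le n^D}|\Risk_T-\eta|\to0\quad\text{in probability}.
\]
\end{theorem}

\begin{proof}[Proof Sketch for Theorem~\ref{thm:nodelay}]
We compare SGD with a reference process in which each example is fitted by its own noise vector alone. Each update of the deviation from this process is a convex combination, which keeps the deviation of order $m_T$. When $\tau\gg n$, a conservation law then gives $b=o(m_T)$. See Appendix~\ref{sec:proof_nodelay}.
\end{proof}

\subsection{Arbitrary Step Size and Batch Size}

We now take $\Tr(\Sigma)$ smaller than $n$. The relevant event is that the intercept outweighs the signal:
\[
\mathcal{C}_T:=\big\{|b_{t_T}|>\ip{\bw_{t_T}}{\bmu}\big\}.
\]

\begin{theorem}[Inhomogeneous, All Stable Tunings]\label{thm:all}
Assume (A1)--(A3) and $\Tr(\Sigma)\le n/L$, and run \eqref{eq:sgd}.
\begin{enumerate}[label=(\roman*)]
\item With probability tending to one, every epoch with $\lambda T\ge C\sqrt{L(\beta+1/n)}$ interpolates. In particular, all epochs do so if $\beta\asymp1/\tau$.
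\item For every deterministic sequence $T=T_n$,
\[
\Risk_T=\eta+(\tfrac12-\eta)\mathbf{1}_{\mathcal{C}_T}+o_P(1),
\]
and
\[
2\Phi(-Cm_T/\sigma_T)-o(1)\le\Prob(\mathcal{C}_T)\le2\Phi(-cm_T/\sigma_T)+o(1).
\]
On $\mathcal{C}_T$, the classifier gives the same label to all but an $o_P(1)$ fraction of test points.
\item If $Q\to\infty$ and $T\ll Q/\log^2Q$, then $\Risk_T\to1/2$ in probability, whatever $\beta$ and $B$ are.
\item The classifier $\mathrm{sgn}\ip{\bw_{t_T}}{\bx}$, obtained by discarding the trained intercept, has test error $\eta+o_P(1)$ uniformly in $T$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch for Theorem~\ref{thm:all}]
Linearizing around the reference process gives a scalar autoregression $f_t$ driven by the labels. It is a weighted sum of independent signs, with standard deviation of order $\sigma_T$. The main step, Lemma~\ref{lem:track}, shows that $b_t=f_t+o(\sigma_T+m_T)$ throughout training.

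The difficulty is feedback. Each example's coefficient records the values of the intercept at its past visits, and these records act on the intercept later. Reshuffling reduces their effect to one weighted average. The conservation law determines a slightly different average, and the discrepancy between the two sets of weights is summable over training. The Berry--Esseen theorem then gives (ii). See Appendix~\ref{sec:proof_all}.
\end{proof}

\subsection{The Learning Curve}

Define
\[
C_{g,\eta}:=2(1-2\eta)^2\,\frac{(\E g^{-2})^3}{\E g^{-4}},\qquad T^*:=\frac{Q}{C_{g,\eta}\log^2Q}.
\]

\begin{theorem}[Inhomogeneous, Exact Curve]\label{thm:curve}
In the setting of Theorem~\ref{thm:all}, let $T=T_n$ satisfy $\lambda T\to\infty$. Then
\[
\E\Risk_T=\eta+(1-2\eta)\,\Phi\Big(-\sqrt{C_{g,\eta}\,T/Q}\;\log(\lambda T)\Big)+o(1).
\]
In particular, if $Q\to\infty$, $|\log\lambda|\ll\log Q$ and $T/T^*\to x\in(0,\infty)$, then
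\[
\E\Risk_T\to\eta+(1-2\eta)\,\Phi(-\sqrt x).
\]
Under the same conditions on $Q$ and $\lambda$, $\Risk_T\to\eta$ in probability if $T\gg T^*$.
\end{theorem}

\begin{proof}[Proof Sketch for Theorem~\ref{thm:curve}]
When $\lambda T$ is large, example $i$ moves the intercept by about $1/(T\|\bz_i\|^2)$, for every $\beta$. In the relevant range of $T$, the autoregression forgets its past within a fraction of an epoch. Its variance is then asymptotic to $\E g^{-4}/(2\tau T\,\E g^{-2})$. The signal is asymptotic to $(1-2\eta)\E g^{-2}\,m\log(\lambda T)$, and comparing the two gives the formula. See Appendix~\ref{sec:proof_curve}.
\end{proof}

\subsection{Isotropic Case}

\begin{corollary}\label{cor:iso}
Fix $\theta\in[0,1)$ and $\nu\in(0,1/2)$. Let $\Sigma=(n^\theta/p)I_p$ and $\|\bmu\|^2=n^{\theta-1-\nu}$. Suppose that $p\gg\max\{n^3L^2,(nL^2)^{2/(r-2)}\}$, or that $\bxi$ is Gaussian and $p\gg n^2L^3$. The following statements hold with probability tending to one, with limits of $\Risk_T$ taken in probability.
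\begin{enumerate}[label=(\roman*)]
\item The homogeneous algorithm with any stable step size interpolates and has $\Risk_T\to\eta$ at every epoch.
\item Run \eqref{eq:sgd} with $\beta=\min\{2/(g_+^2\tau),L^{-3}\}$ and $B\le4/\beta$. It interpolates from the first epoch if $\theta>0$, and from epoch $CL^2$ if $\theta=0$. If $\theta>2\nu$, then $\Risk_T\to\eta$ for every sequence $T$. If $\theta<2\nu$, then
\[
\Risk_T\to\tfrac12\ \text{ for }T\ll n^{2\nu-\theta}/L^2,\qquad \Risk_T\to\eta\ \text{ for }T\gg n^{2\nu-\theta}/L^2 .
\]
\item Run \eqref{eq:sgd} with $B=n$ and $\beta=1/n$. It interpolates for $T\ge C\sqrt L\,n^{1/2-\theta}$, and
\[
\Risk_T\to\tfrac12\ \text{ for }T\ll n^{1/2+\nu-\theta},\qquad \Risk_T\to\eta\ \text{ for }T\gg n^{1/2+\nu-\theta}.
\]
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{sec:proof_iso}. For example, take features with norm of order one ($\theta=0$) and $\nu=0.4$. SGD fits the data within $O(\log^2n)$ epochs and generalizes after about $n^{0.8}/\log^2n$ epochs. Without the intercept it does both in one epoch.

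\section{Discussion}

\subsection{Comparison of Time Scales and Interpretation}

Table~\ref{tab:times} collects the time scales. The last row follows from Theorem~\ref{thm:all} as in Appendix~\ref{sec:proof_iso}.

\begin{table}[h!]
\centering
\caption{Order of the number of epochs under (A1)--(A3). The last four rows assume $\tau\le n/L$. Entries below $1$ are read as $1$.}
\label{tab:times}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Setting} & \textbf{Interpolates by} & \textbf{Generalizes at}\\
\midrule
No intercept (Thm~\ref{thm:nodelay}) & $1$ & $1$\\
Intercept, $\tau\gg n$ (Thm~\ref{thm:nodelay}) & $1$ & $1$\\
\addlinespace
Intercept, $\beta\asymp1/\tau$, $Q\to0$ (Thm~\ref{thm:all}) & $1$ & $1$\\
Intercept, $\beta\asymp1/\tau$, $Q\to\infty$ (Thm~\ref{thm:curve}) & $1$ & $Q/\log^2Q$\\
Intercept, any $\beta,B$, $Q\to\infty$ (Thm~\ref{thm:all}) & $\sqrt{L(\beta+1/n)}/\lambda$ & at least $Q/\log^2Q$\\
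Intercept, $B=n$, $\beta=1/n$ & $\sqrt{nL}/\tau$ & $1/(\sqrt n\|\bmu\|^2)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Why the bias causes a delay.}
A training example obtains a margin of order $\ell_T$ from its own noise vector. A test example has only the signal, so its margin is smaller by the factor $m$. The intercept behaves like an average of the last $1/h_T$ labels and has size about $\sqrt{h_T}$. While $m\ell_T\ll\sqrt{h_T}\ll\ell_T$, it changes no training prediction and decides almost every test prediction.

\paragraph{Why tuning does not help.}
A smaller step size would normally reduce the noise of SGD. Here it also leaves the margins smaller, which makes the gradients larger. Once $\lambda T\gg1$ the two effects cancel, and $h_T\sim1/(\tau T)$. The batch size does not enter $h_T$ at all.

\subsection{Implications}

The trace condition of \citet{Kondo2025} for small signals implies $\tau\gg n$. By Theorem~\ref{thm:nodelay} it therefore also excludes a delay under our assumptions. There is a second link with that paper. When $\|\Sigma\|\le1$, the constant coordinate contributes a term of order $\tau/(n\|\bmu\|^4)=nQ$ to its error bound. In our regime this quantity is large and has a different meaning: up to the factor $\log^2Q$, it is the number of examples SGD must process before it generalizes.

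Multiplying all features by $a$ divides $Q$ by $a^2$ and preserves (A1) and (A2). Normalizing inputs can therefore create a plateau, and enlarging them removes it. Enlarging the inputs is equivalent to giving the bias a smaller learning rate than the weights. Also, by Theorem~\ref{thm:all}(iv), the weights generalize during the whole plateau. A long plateau at chance level need not mean that a useful direction has yet to be learned.

\subsection{Limitations and Future Work}

We assume that $g$ and $1/g$ are bounded, which is stronger than Model (EM) requires. The constant $C_{g,\eta}$ involves $\E g^{-4}$, so we expect a different time scale when that moment is infinite. We have not proved this. We also do not treat $n/L<\tau\le Cn$, signals outside (A2), or isotropic dimensions below $n^2$.

The lower bound is for the last iterate at an epoch chosen in advance, with a constant stable step size. It does not apply to decaying schedules, iterate averaging, class-balanced batches, or selection of an iterate on validation data. The effect of weight decay, which would prevent $h_T$ from vanishing, is a further open question.

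\section{Conclusion}

A bias term can separate interpolation from generalization by polynomially many epochs, on data where the homogeneous classifier achieves both at once. The delay is governed by $Q=\Tr(\Sigma)/(n^2\|\bmu\|^4)$ and follows an explicit Gaussian curve. Rescaling the features removes it, while tuning the constant step size or the batch size does not.

\clearpage
\appendix

\section{Appendix}

Appendix~\ref{sec:trajectory} analyzes the trajectory, Appendix~\ref{sec:proofs} deduces the theorems, and Appendix~\ref{sec:supp} treats the corollary and the events $G_1,G_2,G_3$.

In Appendices~\ref{sec:trajectory} and~\ref{sec:proofs} we assume (A1)--(A3), take $n$ large, and work on $G_1\cap G_2\cap G_3$. Write $\epsilon_i=y_{N,i}$ and $d_i=\|\bz_i\|^2$. Let $T(t)$ be the epoch containing step $t$, with $T(0)=1$. By $G_1$ and (A3), and because $g_+\ge1$, we have $d_i\asymp\tau$, $\beta d_i\le4$ and $\lambda\le2$. Since $\tau h_T=\lambda/(1+\lambda T)$,
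\begin{equation}\label{eq:elem}
\tau h_T\le\ell_T-\ell_{T-1}\le\tau h_{T-1}\le3\tau h_T,\qquad T\tau h_T\le\ell_T .
\end{equation}
From (A2), (A3) and $T\le n^D$ we also get
\begin{equation}\label{eq:small}
\ell_T\sqrt{L/n}\le m_T/L,\qquad m_T\le C/L,\qquad \sqrt L\,\sigma_T\le C/L .
\end{equation}

\paragraph{Probability accounting.}
Let $\mathcal H$ be the $\sigma$-field generated by all $(g_i,\bxi_i,s_i)$ and all permutations. Given $\mathcal H$, the $\epsilon_i$ are independent uniform signs, and $y_i=s_i\epsilon_i$. We use three forms of the inequality of \citet{Hoeffding1963}. The third is the version for sampling without replacement.
\begin{enumerate}[label=(H\arabic*)]
\item A \emph{sign sum} $\sum_jc_j\epsilon_j$, meaning one with $\mathcal H$-measurable coefficients, is at most $C\sqrt L\|\bc\|_2$ in absolute value.
\item The same bound holds for $\sum_jc_j(s_j-\E s_j)$ if the coefficients depend only on the noise vectors.
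\item Suppose that $\zeta_1,\dots,\zeta_n$ sum to zero and are determined by the data and the permutations before epoch $T$. Then their sum over the examples in any $j$ consecutive positions of epoch $T$ is at most $C\sqrt{jL}\max_i|\zeta_i|$ in absolute value.
\end{enumerate}
Each single bound fails with probability at most $2n^{-C^2/2}$, and we use $O(n^{D+2})$ of them. For large $C$ they therefore hold together with probability $1-o(1)$. The lemmas of Appendix~\ref{sec:trajectory} are stated on this event.

\subsection{Analysis of the Trajectory}
\label{sec:trajectory}

\subsubsection{The Reference Process}

If example $i$ were fitted by $\bz_i$ alone, its margin after $T$ visits would be $q_{i,T}$, where $q_{i,0}=0$ and
\[
q_{i,T}=q_{i,T-1}+d_ia_{i,T},\qquad a_{i,T}:=\beta\phi(q_{i,T-1}).
\]
Also define
\[
k_{i,T}:=\beta|\phi'(q_{i,T-1})|,\qquad
\gamma_T:=\frac{1+\ell_T}{1+\lambda T},\qquad
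p_i(T',T):=d_ik_{i,T'}\prod_{T'<T''\le T}(1-d_ik_{i,T''}).
\]
The sequence $\gamma_T$ is nonincreasing. Since $|\phi'|=\phi(1-\phi)\le1/4$ and $q_{i,T}\ge0$, we have $a_{i,T}/2\le k_{i,T}\le a_{i,T}$ and $d_ik_{i,T}\le1$.

\begin{lemma}\label{lem:ref}
Uniformly in $i$ and $1\le T'\le T$:
\begin{enumerate}[label=(\alph*)]
\item $a_{i,T}\asymp k_{i,T}\asymp h_T$, $q_{i,T}\asymp\ell_T$, and $q_{i,T}=\ell_T+O(1)$;
\item both $d_ia_{i,T}$ and $d_ik_{i,T}$ equal $\tau h_T(1+O(\gamma_T))$;
\item $\sum_{T\ge1}\tau h_T\gamma_T\le2$ and $0\le p_i(T',T)\le C\tau h_T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the index $i$. Let $H(q)=q+e^q$, so that $H'=1/\phi$ and $H'(q)\le H'(q+x)\le e^xH'(q)$ for $x\ge0$. Then
\begin{equation}\label{eq:H}
\beta d\le H(q_T)-H(q_{T-1})\le\beta d\,e^{da_T},\qquad da_T\le2 .
\end{equation}
Since $e^q\le H(q)\le2e^q$ for $q\ge0$, this gives $e^{q_T}\asymp1+\lambda T$. Hence $q_T=\ell_T+O(1)$ and $a_T\asymp h_T$. By \eqref{eq:elem}, $q_T\asymp\sum_{T'\le T}\tau h_{T'}\asymp\ell_T$. This proves (a).

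Now $e^{da_T}=1+O(\tau h_T)$. Summing \eqref{eq:H} gives $H(q_T)=1+\beta dT+O(\ell_T)$, and so
\[
1/\phi(q_{T-1})=1+H(q_{T-1})-q_{T-1}=\beta dT+O(1+\ell_T).
\]
Thus $1/(da_T)=T+O((1+\ell_T)/\lambda)$, while $1/(\tau h_T)=T+1/\lambda$. Together with $da_T\asymp\tau h_T$, this proves (b) for $a_T$. It follows for $k_T=a_T(1-\phi(q_{T-1}))$ because $\phi(q_{T-1})\le C\gamma_T$.

The sum in (c) is at most $\int_0^\infty(1+\log(1+x))(1+x)^{-2}\,dx=2$. By (b) and \eqref{eq:elem},
\[
\prod_{T'<T''\le T}(1-dk_{T''})\le C\exp\Big(-\sum_{T'<T''\le T}\tau h_{T''}\Big)\le Ce^{\ell_{T'+1}-\ell_{T+1}}\le C\frac{h_T}{h_{T'}} .
\]
Multiplying by $dk_{T'}\le C\tau h_{T'}$ finishes the proof.
\end{proof}

\subsubsection{Deviations, Margins and Test Error}

Let $\alpha_{i,t}$ be the sum of the factors $\beta\phi(\cdot)$ that example $i$ has contributed to \eqref{eq:sgd} up to step $t$. Then $\bw_t=\sum_i\alpha_{i,t}\epsilon_i\bx_i$. Put $\alpha^0_{i,t}=q_{i,T'}/d_i$, where $T'$ is the number of visits to $i$ up to step $t$. Define
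\begin{gather*}
v_{i,t}=d_i\epsilon_i(\alpha^0_{i,t}-\alpha_{i,t}),\qquad
\chi_{i,t}=\ip{\bw_t}{\bx_i}-d_i\epsilon_i\alpha_{i,t},\\
\hat m_t=\|\bmu\|^2\sum_js_j\alpha^0_{j,t},\qquad
J_t=\sum_j\epsilon_j\alpha^0_{j,t}.
\end{gather*}
The quantities $\alpha^0_{i,t}$ and $\hat m_t$ are $\mathcal H$-measurable. They satisfy $0\le\alpha^0_{i,t}\le C\ell_{T(t)}/\tau$ and $|\hat m_t|\le Cm_{T(t)}$. The margin of example $i$ is
\begin{equation}\label{eq:margin}
\epsilon_i(\ip{\bw_t}{\bx_i}+b_t)=d_i\alpha^0_{i,t}+\epsilon_i(b_t+\chi_{i,t}-v_{i,t}).
\end{equation}
When the intercept is trained, $b_t=\sum_i\alpha_{i,t}\epsilon_i$. This gives the conservation law
\begin{equation}\label{eq:cons}
b_t+\sum_i v_{i,t}/d_i=J_t .
\end{equation}

\begin{lemma}\label{lem:cross}
For every $i$ and $t$, with $T=T(t)$,
\begin{align*}
|\chi_{i,t}-y_i\hat m_t|&\le C(m_T+\|\bv_t\|_\infty)/L, &
|J_t|&\le C(n/\tau)\,m_T/L,\\
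|\ip{\bw_t}{\bmu}-\hat m_t|&\le Cm_T/L+Cm\|\bv_t\|_\infty, &
\|\bw_t\|^2&\le C(n/\tau)(\ell_T+\|\bv_t\|_\infty)^2 .
\end{align*}
\end{lemma}

\begin{proof}
Let
\[
\Lambda_{ij}=\ip{\bx_i}{\bx_j}-d_i\mathbf 1_{i=j}
=y_iy_j\|\bmu\|^2+y_i\ip{\bz_j}{\bmu}+y_j\ip{\bz_i}{\bmu}+\ip{\bz_i}{\bz_j}\mathbf 1_{i\ne j}.
\]
By $G_2$, $G_3$ and Cauchy--Schwarz, $\sum_j|\Lambda_{ij}|\le3n\|\bmu\|^2+\tau/L\le C\tau/L$. We have
\[
\chi_{i,t}=\sum_j\Lambda_{ij}\epsilon_j\alpha^0_{j,t}-\sum_j\Lambda_{ij}v_{j,t}/d_j .
\]
The second sum is at most $C\|\bv_t\|_\infty/L$ in absolute value. In the first sum, the first term of $\Lambda_{ij}$ contributes $y_i\hat m_t$. The next two contribute at most $Cm_T/L$, by $G_3$. The last gives a sign sum with coefficient norm at most $C\ell_T/(\sqrt nL)$, by $G_2$. It is at most $Cm_T/L$ by (H1) and \eqref{eq:small}.

Likewise, (H1) gives $|J_t|\le C\ell_T\sqrt{nL}/\tau\le C(n/\tau)m_T/L$. The third bound follows from $G_3$ and
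\[
\ip{\bw_t}{\bmu}=\sum_j(\epsilon_j\alpha^0_{j,t}-v_{j,t}/d_j)\big(y_j\|\bmu\|^2+\ip{\bz_j}{\bmu}\big).
\]
Finally, the Gram matrix of the $\bx_i$ has absolute row sums at most $C\tau$, so $\|\bw_t\|^2\le C\tau\sum_i\alpha_{i,t}^2$. This gives the last bound.
\end{proof}

Let $\bar m_T:=(1-2\eta)\|\bmu\|^2\sum_jq_{j,T}/d_j$. By Lemma~\ref{lem:ref}(a), $\bar m_T\asymp m_T$.

\begin{lemma}\label{lem:test}
Suppose that $t=t_T$ and $\|\bv_t\|_\infty\le C\ell_T/L$. Then $S:=\ip{\bw_t}{\bmu}=\bar m_T(1+O(1/L))$. For any $b$ with $|b|\ne S$, the classifier $(\bw_t,b)$ predicts $y$ if $|b|<S$ and predicts $\mathrm{sgn}(b)$ if $|b|>S$, outside a set of test points of probability at most
\[
C\delta_n\,m_T^2/(S-|b|)^2 .
\]
In particular, its test error is within this amount of $\eta+(\frac12-\eta)\mathbf 1\{|b|>S\}$.
\end{lemma}

\begin{proof}
By (H2), $\hat m_t=\bar m_T+O(m_T\sqrt{L/n})$. Lemma~\ref{lem:cross} now gives the claim about $S$, so $S>0$. The same lemma gives
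\[
\E_{\bz}\ip{\bw_t}{\bz}^2\le\|\Sigma\|\|\bw_t\|^2\le C\|\Sigma\|n\ell_T^2/\tau=C\delta_nm_T^2 .
\]
The output at a test point is $yS+b+\ip{\bw_t}{\bz}$. It has the strict sign of $yS+b$ whenever $|\ip{\bw_t}{\bz}|<|S-|b||$. Chebyshev's inequality completes the proof.
\end{proof}

\subsubsection{The Autoregression}

For the rest of Appendix~\ref{sec:trajectory}, the intercept is trained and $\tau\le n/L$. Put
\[
\kappa_t=\sum_{i\in I_t}k_{i,T(t)},\qquad
\Pi_{u,t}=\prod_{u<u'\le t}(1-\kappa_{u'}),\qquad
\pi_{u,t}=\Pi_{u,t}\kappa_u=\Pi_{u,t}-\Pi_{u-1,t}.
\]
Then $\kappa_t\le\beta B/4\le1$, $\kappa_t\asymp Bh_{T(t)}$, and $\sum_{u=1}^t\pi_{u,t}=1-\Pi_{0,t}$. For any sequence $Y$ write $Y_{u:t}=Y_u+\dots+Y_t$. Summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{u=1}^t\Pi_{u,t}Y_u=\Pi_{0,t}Y_{1:t}+\sum_{u=1}^t\pi_{u,t}Y_{u:t}.
\end{equation}
Our approximation to the intercept is defined by $f_0=0$ and
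\[
f_t=(1-\kappa_t)f_{t-1}+\sum_{i\in I_t}a_{i,T(t)}\epsilon_i .
\]
It is the sign sum $f_t=\sum_jc_{j,t}\epsilon_j$ with coefficients $c_{j,t}=\sum_{u\le t:\,j\in I_u}\Pi_{u,t}\,a_{j,T(u)}\ge0$.

\begin{lemma}\label{lem:ar}
Let $1\le u\le t$ and $T=T(t)$.
\begin{enumerate}[label=(\alph*)]
\item $h_{T(u)}/h_T\le3e^{\kappa_{u:t}/4}$, and $\Pi_{0,t}e^{\kappa_{1:t}/2}+\sum_{u=1}^t\pi_{u,t}e^{\kappa_{u:t}/2}\le C$.
\item $\|\bc_t\|_\infty\le CW_T(h_T+1/n)$ and $\|\bc_t\|_2\le C\sigma_T$. If $t=t_T$, then also $\|\bc_t\|_2\ge c\sigma_T$.
\item $B\sum_{u\text{ in epoch }T}c_{j,u-1}\le C$ for every $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim is trivial if $T(u)=T$. Otherwise, sum over the complete epochs strictly between $T(u)$ and $T$ and use \eqref{eq:elem}. This gives
\[
\kappa_{u:t}\ge c(n/\tau)(\ell_T-\ell_{T(u)+1})\ge4(\ell_T-\ell_{T(u)+1}),
\]
while $h_{T(u)}/h_T\le3e^{\ell_T-\ell_{T(u)+1}}$. For the second claim, use $\Pi_{0,t}\le e^{-\kappa_{1:t}}$, $\Pi_{u,t}\le e^{1-\kappa_{u:t}}$, and $\sum_u\kappa_ue^{-\kappa_{u:t}/2}\le\int_0^\infty e^{-x/2}\,dx$.

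(b) Since $k_{i,T}\le a_{i,T}\le2k_{i,T}$, we have $\|\bc_t\|_1\asymp1-\Pi_{0,t}\le W_T$. The visits in epochs $T$ and $T-1$ contribute at most $Ch_T$ to $c_{j,t}$. A visit at a step $u$ in an epoch $T'\le T-2$ contributes
\[
\Pi_{u,t}a_{j,T'}\le\frac Cn\sum_{u'\text{ in epoch }T'+1}\pi_{u',t},
\]
because $\Pi_{u',t}\ge\Pi_{u,t}$ and these $\kappa_{u'}$ sum to at least $cnh_{T'}$. Hence $c_{j,t}\le C(h_T+W_T/n)$. If $W_T<1$, then $h_T\le\beta\le W_T/n$. This proves the bound on $\|\bc_t\|_\infty$, and $\|\bc_t\|_2^2\le\|\bc_t\|_1\|\bc_t\|_\infty\le C\sigma_T^2$.

Let $t=t_T$. Then $\kappa_{1:t}\ge cn\ell_T/\tau\ge cW_T$. So $\|\bc_t\|_1\ge cW_T$ and $\|\bc_t\|_2^2\ge cW_T^2/n$, which suffices when $nh_T\le1$. When $nh_T>1$, keep only the visits in epoch $T$ and use
\begin{equation}\label{eq:square}
\Pi_{u,t}^2-\Pi_{u-1,t}^2=\Pi_{u,t}^2\,\kappa_u(2-\kappa_u).
\end{equation}
This gives
\[
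\|\bc_t\|_2^2\ge ch_T\sum_{u\text{ in epoch }T}\Pi_{u,t}^2\kappa_u\ge\tfrac c2h_T\big(1-\Pi_{t_{T-1},t}^2\big),
\]
and $\Pi_{t_{T-1},t}\le e^{-cnh_T}\le e^{-c}$.

(c) If $nh_T\le1$, each of the $n/B$ terms is at most $C/n$ by (b). If $nh_T>1$, sum the recursion $c_{j,u}=(1-\kappa_u)c_{j,u-1}+a_{j,T}\mathbf 1_{j\in I_u}$ over the epoch. We obtain $\sum_u\kappa_uc_{j,u-1}\le c_{j,t_{T-1}}+a_{j,T}\le Ch_T$, and $\kappa_u\ge cBh_T$.
\end{proof}

\subsubsection{The Intercept Follows the Autoregression}

Let $U_T:=\sqrt L\,\sigma_T+m_T$. By \eqref{eq:small}, $U_T\le C/L$. By (H1) and Lemma~\ref{lem:ar}(b), $|f_t|\le CU_{T(t)}$. The sequence $U_T/\sqrt{h_T}$ is nondecreasing. Hence, for $T'\le T=T(t)$,
\begin{equation}\label{eq:U}
U_{T'}\le U_T\sqrt{h_{T'}/h_T},\qquad
\tau h_T\sum_{T'\le T}U_{T'}\le2U_T,\qquad
\sum_{u=1}^t\pi_{u,t}U_{T(u)}\le CU_T .
\end{equation}
The second bound uses $\sum_{T'=1}^T\lambda(1+\lambda T')^{-1/2}\le2\sqrt{1+\lambda T}$, and the third uses Lemma~\ref{lem:ar}(a). In particular, $U_{T-1}\le\sqrt3\,U_T$.

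\begin{lemma}\label{lem:track}
For every step $t$, with $T=T(t)$,
\[
|b_t-f_t|\le CU_T/L,\qquad \|\bv_t\|_\infty\le C\min\{U_T,\ \ell_T/L\}.
\]
\end{lemma}

\begin{proof}
Write $\bar b_t=b_t-f_t$. We argue by induction on $t$, with the hypothesis
\begin{equation}\label{eq:hyp}
|\bar b_u|\le U_{T(u)}\quad\text{and}\quad\|\bv_u\|_\infty\le C_0U_{T(u)}\qquad\text{for all }u<t .
\end{equation}
The constant $C_0\ge1$ is chosen in Step 2. Both $\bar b_0$ and $\bv_0$ vanish.

\medskip\noindent\textbf{Step 1: Linearization.}
Let $u\le t$, $T'=T(u)$ and $i\in I_u$. By \eqref{eq:margin}, the margin used in this update is $q_{i,T'-1}+\epsilon_i\Delta$, where $\Delta=b_{u-1}+\chi_{i,u-1}-v_{i,u-1}$. By \eqref{eq:hyp} and Lemma~\ref{lem:cross}, $|\Delta|\le CC_0U_{T'}\le1$. Since $|\phi''|\le|\phi'|$, we have $|\phi''(q+x)|\le e|\phi'(q)|$ for $|x|\le1$. Taylor's theorem and Lemma~\ref{lem:cross} give
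\begin{equation}\label{eq:lin}
\epsilon_i\beta\phi(q_{i,T'-1}+\epsilon_i\Delta)
=\epsilon_ia_{i,T'}-k_{i,T'}\big(b_{u-1}-v_{i,u-1}+y_i\hat m_{u-1}+e_{i,u}\big),
\end{equation}
with $|e_{i,u}|\le CC_0U_{T'}/L+C\Delta^2\le CC_0^2U_{T'}/L$. Consequently,
\begin{align}
v_{i,u}&=(1-d_ik_{i,T'})v_{i,u-1}+d_ik_{i,T'}\big(b_{u-1}+y_i\hat m_{u-1}+e_{i,u}\big),\label{eq:vrec}\\
\bar b_u&=(1-\kappa_u)\bar b_{u-1}+\sum_{i\in I_u}k_{i,T'}\big(v_{i,u-1}-y_i\hat m_{u-1}-e_{i,u}\big).\label{eq:brec}
\end{align}

\medskip\noindent\textbf{Step 2: Bounding $\bv$.}
The coordinate $v_i$ changes only when $i$ is visited. Let $u(i,T')$ be the step of its visit in epoch $T'$. By \eqref{eq:vrec}, its value after $T$ visits, if these occur by step $t$, is
\begin{equation}\label{eq:vsum}
\sum_{T'\le T}p_i(T',T)\,\big[f_{u-1}+y_i\hat m_{u-1}+\bar b_{u-1}+e_{i,u}\big]_{u=u(i,T')} .
\end{equation}
For large $n$ we have $|e_{i,u}|\le U_{T'}$. Each bracket is then at most $CU_{T'}$ in absolute value, with $C$ independent of $C_0$. By Lemma~\ref{lem:ref}(c), \eqref{eq:vsum} is at most $C\tau h_T\sum_{T'\le T}U_{T'}$. This is at most $CU_T$ by \eqref{eq:U}, and at most $C\ell_T/L$ by \eqref{eq:elem}. At step $t$, every example has been visited $T(t)$ or $T(t)-1$ times. The bound on $\bv_t$ follows, with a constant independent of $C_0$. We take $C_0$ to be at least that constant and absorb it into $C$ from now on.

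\medskip\noindent\textbf{Step 3: Reshuffling reduces the feedback to an average.}
Let $V_{i,T}=v_{i,t_{T-1}}$ be the deviation at the start of epoch $T$. For $i\in I_u$ we have $v_{i,u-1}=V_{i,T(u)}$. Put
\[
\bar V_T=\frac{\sum_ik_{i,T}V_{i,T}}{\sum_ik_{i,T}},\qquad
Y_u=\sum_{i\in I_u}k_{i,T(u)}\big(V_{i,T(u)}-\bar V_{T(u)}\big).
\]
Let $T=T(t)$. Solving \eqref{eq:brec} gives
\[
\bar b_t=\sum_u\pi_{u,t}\bar V_{T(u)}+\sum_u\Pi_{u,t}Y_u
-\sum_u\Pi_{u,t}\hat m_{u-1}\sum_{i\in I_u}k_{i,T(u)}y_i
-\sum_u\Pi_{u,t}\sum_{i\in I_u}k_{i,T(u)}e_{i,u}.
\]
We bound the last three terms in absolute value. The fourth is at most $CU_T/L$ by \eqref{eq:U}. The third is a sign sum whose $j$th coefficient is at most $Cm_Tc_{j,t}$. It is therefore at most $Cm_T\sqrt L\sigma_T\le CU_T/L$.

For the second term, apply (H3) in each epoch $T'$ to $\zeta_i=k_{i,T'}(V_{i,T'}-\bar V_{T'})$. These numbers sum to zero and are determined before the permutation of epoch $T'$ is drawn. For $T'\le T$ they satisfy $|\zeta_i|\le Ch_{T'}U_{T'}$. Complete epochs contribute zero to $Y_{u:t}$, so at most two incomplete epochs remain. If one of them is epoch $T'$ and contributes $j$ examples, then $jh_{T'}\le C\kappa_{u:t}$. Its contribution is at most
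\[
C\sqrt{jL}\,h_{T'}U_{T'}\le C\sqrt{L\beta\kappa_{u:t}}\;U_T\,e^{\kappa_{u:t}/8}\le C\,\frac{U_T}L\,e^{\kappa_{u:t}/2},
\]
by \eqref{eq:U}, Lemma~\ref{lem:ar}(a) and $\beta\le L^{-3}$. By \eqref{eq:abel} and Lemma~\ref{lem:ar}(a), the second term is at most $CU_T/L$. We have shown that
\begin{equation}\label{eq:step3}
|\bar b_t|\le\sum_{u=1}^t\pi_{u,t}|\bar V_{T(u)}|+CU_{T(t)}/L .
\end{equation}
The same argument applies at every step before $t$.

\medskip\noindent\textbf{Step 4: The conservation law controls the average.}
Now let $T\le T(t)$ be arbitrary, and put
\[
\psi_i=\frac{k_{i,T}}{\sum_jk_{j,T}}-\frac{d_i^{-1}}{\sum_jd_j^{-1}} .
\]
By Lemma~\ref{lem:ref}(a,b), $|\psi_i|\le C\gamma_T/n$. By \eqref{eq:cons},
\[
\bar V_T=\frac{J_{t_{T-1}}-b_{t_{T-1}}}{\sum_jd_j^{-1}}+\sum_i\psi_iV_{i,T}.
\]
Since $\sum_jd_j^{-1}\asymp n/\tau\ge L$, the first term is at most $CU_T/L$ by Lemma~\ref{lem:cross} and \eqref{eq:hyp}. In the second term, substitute \eqref{eq:vsum} with $T-1$ visits. Let
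\[
X_{T'}=\max\big\{|\bar b_u|/U_{T(u)}:\ u\le\min(t,t_{T'})\big\}.
\]
The parts of the bracket in \eqref{eq:vsum} contribute as follows.
\begin{itemize}
\item The parts $f_{u-1}+y_i\hat m_{u-1}$ give a sign sum. Each step of an epoch equals $u(i,T')$ for exactly $B$ examples $i$. By Lemmas~\ref{lem:ref}(c) and~\ref{lem:ar}(c), the $j$th coefficient is at most
\[
\frac Cn\,\tau h_T\sum_{T'<T}\Big(B\sum_{u\text{ in epoch }T'}c_{j,u-1}+m_T\Big)\le\frac{C\,T\tau h_T}n\le\frac{C\ell_T}n .
\]
By (H1) and \eqref{eq:small}, the sum is at most $C\ell_T\sqrt{L/n}\le CU_T/L$.
\item The parts $e_{i,u}$ give at most $C\tau h_T\sum_{T'<T}U_{T'}/L\le CU_T/L$.
\item The parts $\bar b_{u-1}$ give at most
\[
C\gamma_T\tau h_T\sum_{T'<T}U_{T'}X_{T'}\le CU_T\sum_{T'<T}\gamma_{T'}\tau h_{T'}X_{T'},
\]
because $\gamma_T\le\gamma_{T'}$ and $h_TU_{T'}\le h_{T'}U_T$.
\end{itemize}
Therefore $|\bar V_T|\le CU_T\,\Xi_T$, where $\Xi_T:=1/L+\sum_{T'<T}\gamma_{T'}\tau h_{T'}X_{T'}$ is nondecreasing in $T$.

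\medskip\noindent\textbf{Step 5: Closing the induction.}
Insert this bound into \eqref{eq:step3} and use \eqref{eq:U}. We get $X_T\le C\,\Xi_T$ for all $T\le T(t)$. By the discrete Gronwall inequality and Lemma~\ref{lem:ref}(c),
\[
X_T\le\frac CL\exp\Big(C\sum_{T'\ge1}\gamma_{T'}\tau h_{T'}\Big)\le\frac{C'}L .
\]
This is the claimed bound on $\bar b_t$. For large $n$ we have $C'/L\le1$, so together with Step 2 it extends \eqref{eq:hyp} to $u=t$.
\end{proof}

\subsection{Proofs of Main Theorems}
\label{sec:proofs}

\subsubsection{Proof of Theorem~\ref{thm:nodelay} (No Intercept or Large Trace)}
\label{sec:proof_nodelay}

\begin{proof}
Write $T=T(t)$. In the homogeneous case $b_t=0$. In the other case, \eqref{eq:cons} and Lemma~\ref{lem:cross} give $|b_t|\le C(n/\tau)(m_T+\|\bv_t\|_\infty)$. In both cases, therefore,
\[
|b_t|\le o(1)\,(m_T+\|\bv_t\|_\infty),\qquad
|b_t+\chi_{i,t}|\le C_1m_T+\tfrac12\|\bv_t\|_\infty
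\]
for a constant $C_1$. By \eqref{eq:margin} and the mean value theorem, a visit to $i$ at step $t$ gives
\[
v_{i,t}=(1-\varrho)v_{i,t-1}+\varrho\,(b_{t-1}+\chi_{i,t-1})\quad\text{for some }0\le\varrho\le\beta d_i/4\le1 .
\]
Since $m_T$ is nondecreasing, induction yields $\|\bv_t\|_\infty\le2C_1m_T\le C\ell_T/L$. Hence $b_t=o(m_T)$ uniformly. By \eqref{eq:margin}, every margin at step $t_T$ is at least $c\ell_T-Cm\ell_T>0$. By Lemma~\ref{lem:test}, $|\Risk_T-\eta|\le C\delta_n$ for all $T$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:all} (Inhomogeneous, All Stable Tunings)}
\label{sec:proof_all}

\begin{proof}
Let $t=t_T$. By Lemma~\ref{lem:track}, the hypothesis of Lemma~\ref{lem:test} holds at every epoch. Taking $b=0$ in that lemma proves (iv).

\medskip\noindent\textbf{(i) Interpolation.}
By \eqref{eq:margin} and Lemmas~\ref{lem:cross} and~\ref{lem:track}, every margin is at least
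\[
c\ell_T-CU_T\ge(c-Cm)\ell_T-C\sqrt{L(\beta+1/n)} .
\]
Now $m\to0$, $L(\beta+1/n)\to0$ and $\ell_T\ge\frac12\min\{1,\lambda T\}$. The right side is therefore positive under the condition in (i), once its constant is large enough.

\medskip\noindent\textbf{(ii) Test error.}
Let $\hat\sigma_T=\|\bc_t\|_2$. By Lemma~\ref{lem:ar}(b), $\hat\sigma_T\asymp\sigma_T$. The Berry--Esseen theorem gives
\[
\sup_x\big|\Prob(f_t/\hat\sigma_T\le x\mid\mathcal H)-\Phi(x)\big|\le C\|\bc_t\|_\infty/\hat\sigma_T\le C\sqrt{\beta+1/n}\to0 .
\]
This holds on the $\mathcal H$-measurable event $G_1$, since Lemmas~\ref{lem:ref} and~\ref{lem:ar} use no other event.

By Lemmas~\ref{lem:test} and~\ref{lem:track}, with probability tending to one,
\[
\big|(|b_t|-\ip{\bw_t}{\bmu})-(|f_t|-\bar m_T)\big|\le CU_T/L\le CL^{-1/2}(\hat\sigma_T+\bar m_T).
\]
Put $\omega_n=L^{-1/4}+\delta_n^{1/4}$, which tends to zero. For a standard normal variable $\mathcal N$,
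\[
\sup_{\Gamma\ge0}\Prob\big(\big||\mathcal N|-\Gamma\big|\le2\omega_n(1+\Gamma)\big)\to0 .
\]
Both $\hat\sigma_T$ and $\bar m_T$ are $\mathcal H$-measurable. It follows that $\big||f_t|-\bar m_T\big|>2\omega_n(\hat\sigma_T+\bar m_T)$ with probability tending to one. On the intersection of these events, $\mathcal C_T$ occurs exactly when $|f_t|>\bar m_T$, and $\big||b_t|-\ip{\bw_t}{\bmu}\big|\ge c\omega_nm_T$. The exceptional probability in Lemma~\ref{lem:test} is then at most $C\delta_n/\omega_n^2\to0$. This proves the statements about $\Risk_T$ and the predicted labels. It also gives
\begin{equation}\label{eq:collapse}
\Prob(\mathcal C_T)=2\,\E\big[\Phi(-\bar m_T/\hat\sigma_T)\mathbf 1_{G_1}\big]+o(1).
\end{equation}
Since $\bar m_T/\hat\sigma_T\asymp m_T/\sigma_T$ on $G_1$, the bounds on $\Prob(\mathcal C_T)$ follow.

\medskip\noindent\textbf{(iii) Lower bound on the number of epochs.}
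By (ii), it suffices to show that $m_T/\sigma_T\to0$. If $W_T<1$, then
\[
\frac{m_T^2}{\sigma_T^2}\le\frac{m^2(\lambda T)^2}{(\beta nT)^2/n}=\frac{\tau}{nQ}\le\frac1Q .
\]
If $W_T=1$, put $x=\lambda T\le2T$. Then
\[
\frac{m_T^2}{\sigma_T^2}\le\frac{m^2\ell_T^2}{h_T}=\frac TQ\cdot\frac{(1+x)\log^2(1+x)}x\le\frac{CT\log^2(1+T)}Q .
\]
Both bounds are free of $\beta$ and $B$, and both tend to zero when $Q\to\infty$ and $T\ll Q/\log^2Q$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:curve} (Inhomogeneous, Exact Curve)}
\label{sec:proof_curve}

\begin{proof}
Let $\Gamma_T=\sqrt{C_{g,\eta}T/Q}\,\log(\lambda T)$ and $t=t_T$. By Theorem~\ref{thm:all}(ii), we must show that $\Prob(\mathcal C_T)=2\Phi(-\Gamma_T)+o(1)$. Since $\lambda T\to\infty$, we have $W_T=1$, $h_T\sim1/(\tau T)$, $\gamma_T\to0$ and $\Gamma_T\asymp m_T/\sqrt{h_T}$.

By passing to subsequences, we may assume that $nh_T$ is bounded or tends to infinity. In the first case, $\Gamma_T$ and $m_T/\sigma_T$ are both at least $cm\sqrt n\to\infty$, so both sides tend to zero. Assume from now on that $nh_T\to\infty$.

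\medskip\noindent\textbf{The signal.}
By Lemma~\ref{lem:ref}(a), $G_1$ and the law of large numbers,
\begin{equation}\label{eq:signal}
\bar m_T=(1+o_P(1))\,(1-2\eta)\,\E g^{-2}\;m\log(\lambda T).
\end{equation}

\medskip\noindent\textbf{The variance.}
Write $\bc_t=\bc'+\Pi_{t_{T-1},t}\,\bc_{t_{T-1}}$, where $\bc'$ comes from the visits in epoch $T$. By Lemma~\ref{lem:ar}(b), the second vector has norm at most $Ce^{-cnh_T}\sqrt{h_T}=o(\sqrt{h_T})$. Put
\[
\vartheta=\frac{\sum_ja_{j,T}^2}{\sum_jk_{j,T}},\qquad
\zeta_j=a_{j,T}^2-\vartheta k_{j,T},\qquad
Y_u=\sum_{j\in I_u}\zeta_j .
\]
With $u$ ranging over epoch $T$,
\[
\|\bc'\|_2^2=\vartheta\sum_u\Pi_{u,t}^2\kappa_u+\sum_u\Pi_{u,t}^2Y_u .
\]
We have $\kappa_u\le CBh_T\le C/(1+\lambda T)\to0$ and $\Pi_{t_{T-1},t}\to0$. By \eqref{eq:square}, the first sum tends to $1/2$.

The $\zeta_j$ sum to zero and satisfy $|\zeta_j|\le Ch_T^2$. So (H3) gives $|Y_{u:t}|\le Ch_T\sqrt{Lh_T\kappa_{u:t}}$. Summation by parts, \eqref{eq:square} and Lemma~\ref{lem:ar}(a) give
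\[
\Big|\sum_u\Pi_{u,t}^2Y_u\Big|
=\Big|\sum_u(\Pi_{u,t}^2-\Pi_{u-1,t}^2)Y_{u:t}\Big|
\le2\sum_u\pi_{u,t}|Y_{u:t}|\le Ch_T\sqrt{L\beta}=o(h_T).
\]
By Lemma~\ref{lem:ref}(b), $\vartheta=(1+o(1))\,\tau h_T\sum_jd_j^{-2}/\sum_jd_j^{-1}$. Using $G_1$ and the law of large numbers again,
\begin{equation}\label{eq:variance}
\hat\sigma_T^2=(1+o_P(1))\,\frac{\E g^{-4}}{2\tau T\,\E g^{-2}} .
\end{equation}

\medskip\noindent\textbf{Conclusion.}
Equations \eqref{eq:signal} and \eqref{eq:variance}, with $\tau m^2=1/Q$, give $\bar m_T/\hat\sigma_T=(1+o_P(1))\Gamma_T$. The formula now follows from \eqref{eq:collapse}.

Suppose that $Q\to\infty$, $|\log\lambda|\ll\log Q$ and $T/T^*\to x\in(0,\infty)$. Then $\log(\lambda T)\sim\log Q$, so $\lambda T\to\infty$ and $\Gamma_T^2\to x$. If instead $T\gg T^*$, then $\log(\lambda T)\ge(1-o(1))\log Q$. Hence $\Gamma_T\to\infty$ and $\Prob(\mathcal C_T)\to0$.
\end{proof}

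\subsection{Supplementary Material}
\label{sec:supp}

\subsubsection{Proof of Corollary~\ref{cor:iso} (Isotropic Case)}
\label{sec:proof_iso}

\begin{proof}
Here $\tau=n^\theta\le n/L$, $m=n^{-\nu}$ and $Q=n^{2\nu-\theta}$, so (A2) holds. Moreover,
\[
\frac{\|\Sigma\|_F^2}{\tau^2}=\frac1p,\qquad
\frac{\|\Sigma^{1/2}\bmu\|^2}{\|\bmu\|^4}=\frac n{pm}\le\frac{n^{3/2}}p,\qquad
\delta_n=\frac n{pm^2}\le\frac{n^2}p .
\]
Under the first condition on $p$, Lemma~\ref{lem:events} gives (A1). If $\bxi$ is Gaussian, standard tail bounds and a union bound give, with probability tending to one,
\[
\Big|\frac{\|\bz_i\|^2}{g_i^2\tau}-1\Big|\le C\sqrt{\frac Lp},\qquad
\ip{\bz_i}{\bz_j}^2\le\frac{CL\tau^2}p,\qquad
\ip{\bz_i}{\bmu}^2\le CL\|\Sigma^{1/2}\bmu\|^2
\]
for all $i\ne j$. These imply $G_1\cap G_2\cap G_3$ when $p\gg n^2L^3$.

Part (i) is Theorem~\ref{thm:nodelay}. In part (ii), $\lambda\asymp1$ if $\theta>0$ and $\lambda=L^{-3}$ if $\theta=0$. The interpolation claims follow from Theorem~\ref{thm:all}(i). If $\theta>2\nu$, then $m_T/\sigma_T\ge cm\sqrt\tau=cQ^{-1/2}\to\infty$, and Theorem~\ref{thm:all}(ii) applies. If $\theta<2\nu$, then $\log Q$ is a positive multiple of $L$ and $|\log\lambda|\ll\log Q$. Theorems~\ref{thm:all}(iii) and~\ref{thm:curve} then apply.

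In part (iii), $\lambda=\tau/n$ and $\sigma_T\asymp n^{-1/2}$. Theorem~\ref{thm:all}(i) gives interpolation for $T\ge C\sqrt{nL}/\tau$. Also $m_T/\sigma_T\asymp m\sqrt n\log(1+\tau T/n)$, where $m\sqrt n\to\infty$. This ratio tends to zero if $T\ll\sqrt n/(\tau m)$ and to infinity if $T\gg\sqrt n/(\tau m)$. Finally, $\sqrt n/(\tau m)=1/(\sqrt n\|\bmu\|^2)=n^{1/2+\nu-\theta}$.
\end{proof}

\subsubsection{Auxiliary Lemma}

\begin{lemma}[Probability of the Key Events]\label{lem:events}
In the model of Section~\ref{sec:setup}, for $n\ge3$,
\[
\Prob(G_1^c)\le CnL^2\Big(\frac{\|\Sigma\|_F}\tau\Big)^{r-2},\qquad
\Prob(G_2^c)\le n^3L^2\frac{\|\Sigma\|_F^2}{\tau^2},\qquad
\Prob(G_3^c)\le nL^2\frac{\|\Sigma^{1/2}\bmu\|^2}{\|\bmu\|^4}.
\]
\end{lemma}

\begin{proof}
We have $\E\ip{\bz_i}{\bz_j}^2=\|\Sigma\|_F^2$ for $i\ne j$, and $\E\ip{\bz_i}{\bmu}^2=\|\Sigma^{1/2}\bmu\|^2$. Markov's inequality and a union bound give the last two claims. For the first, write
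\[
\frac{\|\bz\|^2}{g^2}-\tau=\sum_j\Sigma_{jj}(\xi_j^2-1)+\sum_{j\ne j'}\Sigma_{jj'}\xi_j\xi_{j'} .
\]
The second sum has mean zero and variance at most $2\|\Sigma\|_F^2$. For independent centered variables $A_j$ and $1\le a\le2$, \citet{vonBahr1965} proved that $\E|\sum_jA_j|^a\le2\sum_j\E|A_j|^a$. By this and H\"older's inequality, the first sum has absolute moment of order $r/2$ at most
\[
C\sum_j\Sigma_{jj}^{r/2}\le C\tau^{2-r/2}\|\Sigma\|_F^{r-2}.
\]
Apply Markov's inequality to each sum at level $\tau/(2L)$, use $\|\Sigma\|_F\le\tau$, and take a union bound over the $n$ examples.
\end{proof}

\end{document}
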